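\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\wseq}{\mathbf{w}}
\newcommand{\zseq}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Constrained Disturbance Attenuation Regulator: A Tight Limit on Polynomial Time Signal Bound Feedback under a Circuit Hardness Assumption}
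\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how closely polynomial time feedback can approach the optimal signal bound disturbance attenuation regulator (SiDAR) when a discrete time linear system must satisfy $r$ symmetric linear constraints over a finite horizon $N$. A regulator has ratio $\rho$ if it satisfies the constraints whenever some causal policy satisfies them for an initial state and disturbances $\rho$ times larger. Regulators are deterministic algorithms, and their running time includes the offline design.

The main result is a lower bound. It assumes that, for some $\theta>1/2$, 3-SAT with $\nu$ clauses has no circuits of size $2^{O(\nu^\theta)}$, which follows from the nonuniform exponential time hypothesis. Under this assumption, no polynomial time regulator of any structure has ratio $o(\sqrt{\log r})$. A policy with one scalar multiplier attains ratio $4+\sqrt{2\ln 2r}$ for every initial state. In the worst case, tractability therefore costs a factor $\Theta(\log r)$ of the disturbance energy budget.

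Under the same assumption, no polynomial time regulator has ratio $o(\log r)$ for stage bound disturbances. For each fixed horizon $N\ge3$, the best ratios are of order $\sqrt N$ for the signal bound and of order $N$ for the stage bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The disturbance attenuation regulator (DAR) is a sequential game in which a controller steers a linear system against a bounded disturbance. In the signal bound form (SiDAR) the disturbance has one energy budget for the whole horizon. In the stage bound form (StDAR) it has a separate bound at every stage. Continuing the work of Didinsky and Ba\c{s}ar \citep{didinsky}, Mannini and Rawlings \citep{mrIA} reduce the SiDAR with quadratic cost and arbitrary initial state to a Riccati recursion and a convex search over one multiplier. They study the StDAR in \citep{mrII}. Neither paper constrains the states or the inputs.

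The constrained game goes back to Witsenhausen \citep{witsenhausen} and to Bertsekas and Rhodes \citep{bertsekas}, and it is the problem that robust model predictive control (MPC) sets out to solve. The exact formulation of Scokaert and Mayne \citep{scokaert} uses a scenario tree of exponential size. Practical methods restrict the policy, for example to tubes \citep{mayne} or to affine disturbance feedback \citep{bental,goulart}, and so tolerate smaller disturbances than the optimal policy does. The question studied here is how much of this conservatism a better tractable method could remove.

The closest quantitative results come from adjustable robust optimization. Affine policies can lose a polynomial factor \citep{bertsimas}. Piecewise affine policies have polynomial guarantees in multistage covering problems \citep{thomae}. Two-stage covering problems with packing uncertainty sets admit a polylogarithmic approximation \citep{elhousni} and are hard to approximate within a nearly logarithmic factor \citep{feige}. Many feasibility questions in robust optimization and control are also NP-hard \citep{bental,blondel}.

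These hardness results do not answer the question, because a controller need not know the value of the game in order to play it well. For symmetric constraints and $N=2$, the value is hard to approximate within any constant (Remark~\ref{rem:value}), and yet an elementary policy is within a factor of three of optimal (Proposition~\ref{prop:super}). A growing lower bound for controllers must show that every efficient method makes a wrong decision at many stages of one trajectory, and that the errors add up in one constraint. We know of no earlier bound of this kind for the constrained DAR.

We prove such a bound, and for the SiDAR it has the optimal order. Consider $r$ symmetric linear constraints and deterministic regulators whose design and execution take polynomial time. The ratio of a regulator is the factor it gives up, in initial state and disturbance amplitude, relative to the best causal policy. Under a circuit hardness assumption for 3-SAT (Assumption~\ref{asst:sat}), we show that:
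\begin{itemize}
\item for the signal bound, the best ratio is of order $\sqrt{\log r}$, which is a factor of order $\log r$ in the energy budget
\item for the stage bound, no regulator has ratio $o(\log r)$
\item for each fixed horizon $N\ge3$, the best ratios are of order $\sqrt N$ and $N$, respectively, so that in the worst case no method gains more than an absolute constant over treating each disturbance separately
\end{itemize}
The lower bounds are the main contribution. The upper bounds need no assumption and are included to show that the orders are correct.

The proof builds on several known ideas. The underlying game is the halving argument for online load balancing of Azar, Naor, and Rom \citep{azar}. Their online player does not know the future, whereas our regulator is given the entire plant. We hide the relevant information in matrix norms that are hard to approximate, by results of Barak et al.\ \citep{barak} and of Bhaskara and Vijayaraghavan \citep{bhaskara}. A minimax argument as in \citep{impagliazzo} and a hybrid argument \citep{goldwasser} turn this hardness into repeated wrong decisions. The optimal dependence on $r$ comes from combining an embedding by stable random variables \citep{johnson} with a hitting set for rectangles \citep{linial}.

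Section~\ref{sec:setup} defines the problem and the computational model. Section~\ref{sec:upper} gives two efficient regulators, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:end} reviews the results and their limits. Auxiliary results and the longer proofs are in the appendix.

\textit{Notation:} For a vector $x$, $|x|$ is the two-norm, $|x|_s$ is the $s$-norm, and $x(j)$ is entry $j$. For $\zeta\in\bbR^p$, the averaged norm is $\langle\zeta\rangle_s:=p^{-1/s}|\zeta|_s$. Bold letters denote sequences, with two-norm $\|\cdot\|$ and largest absolute entry $\|\cdot\|_\infty$. The distance $\dist$ is taken in $\|\cdot\|_\infty$. The transpose, range, and pseudoinverse of $M$ are $M'$, $\mathcal R(M)$, and $M^\dagger$. We write $[p]:=\{1,\dots,p\}$. The size of a Boolean circuit is its number of two-input gates, negations being free.

\section{Constrained DAR Set Up}
\label{sec:setup}

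The plant and its constrained outputs are
\begin{equation}
x^+=Ax+Bu+Gw\qquad z_k=Cx_k+Du_k\quad(0\le k<N)\qquad z_N=C_fx_N
\label{eq:system}
\end{equation}
with $x\in\bbR^n$, $u\in\bbR^m$, $w\in\bbR^q$, and known initial state $x_0$. Let $r\ge1$ be the number of scalar entries of $\zseq:=(z_0,\dots,z_N)$. The constraints are $\|\zseq\|_\infty\le1$. This form describes state, input, and terminal polyhedra that are symmetric about the origin.

The disturbance sequence lies in a set $\bbW$, which is the signal bound, stage bound, or box set
\[
\bbW_{si}:=\Bigl\{\wseq\mid\sum_{k=0}^{N-1}|w_k|^2\le1\Bigr\}\qquad
\bbW_{st}:=\{\wseq\mid\max_k|w_k|\le1\}\qquad
\bbW_{bx}:=\{\wseq\mid\|\wseq\|_\infty\le1\}
\]
A general budget $\alpha$ is absorbed into $G$. A causal policy $\pi$ is any collection of maps $u_k=\pi_k(w_0,\dots,w_{k-1})$. The \textit{constrained DAR} is the problem
\begin{equation}
V^*:=\inf_\pi\;\sup_{\wseq\in\bbW}\;\|\zseq\|_\infty
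\label{eq:dar}
\end{equation}
subject to \eqref{eq:system}.

\subsection{Efficient Regulators}

\begin{definition}[Efficient regulator and ratio]
\label{def:ratio}
An efficient regulator is a deterministic polynomial time algorithm that receives rational data $(A,B,G,C,D,C_f,x_0)$, the horizon $N$ in unary, and rational past disturbances $w_0,\dots,w_{k-1}$, and returns a rational $u_k$. It has ratio $\rho$ on a class of problems if, for each problem in the class,
\[
V^*\le1/\rho\quad\Longrightarrow\quad\|\zseq\|_\infty\le1\ \text{ for all rational }\wseq\in\bbW
\]
\end{definition}

By linearity, $V^*\le1/\rho$ holds if some policy satisfies the constraints from the initial state $\rho x_0$ for all disturbances in $\rho\bbW$. For the signal bound, $\rho^2$ is thus the factor lost in the budget. A regulator with ratio $\rho$ also has every larger ratio. The definition imposes no structure on the policy and asks for no certificate of feasibility. It gives the regulator the past disturbances, from which the past states can be computed.

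The lower bounds use the following assumption.

\begin{assumption}
\label{asst:sat}
For some $\theta>1/2$, satisfiability of 3-SAT formulas with $\nu$ clauses cannot be decided by Boolean circuits of size $2^{O(\nu^\theta)}$.
\end{assumption}

The nonuniform version of the exponential time hypothesis \citep{ipz} excludes circuits of size $2^{o(\nu)}$, so it implies Assumption~\ref{asst:sat}.

\section{Constrained DAR Approximate Solutions}
\label{sec:upper}

Eliminating the states from \eqref{eq:system} gives
\begin{equation}
\zseq=\zseq^0+\sum_{k=0}^{N-1}(\cB_ku_k+\cG_kw_k)
\label{eq:stacked}
\end{equation}
where $\zseq^0$ is the free response. Write $\cG\wseq:=\sum_k\cG_kw_k$ and define the subspaces
\[
\cE_k:=\mathcal R\bigl(\begin{bmatrix}\cB_k&\cdots&\cB_{N-1}\end{bmatrix}\bigr)\qquad
\cW_k:=\{\wseq\mid w_0=\dots=w_{k-1}=0\}
\]
with $\cE_N:=\{0\}$. The elements of $\cE_k$ are the changes in $\zseq$ that the controller can still make at stage $k$. To \emph{schedule} $e\in\cE_k$ means to write $e=\sum_{j\ge k}\cB_j\Delta u_j$ and add $\Delta u_j$ to the input planned for stage $j$. The initial plan is zero.

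The next lemma is the argument behind the easy half of Arveson's distance formula \citep{arveson}.

\begin{lemma}[Reflection]
\label{lem:reflect}
For each of the three disturbance sets, $\dist(\zseq^0,\cE_0)\le V^*$, and $\dist(\cG\wseq,\cE_{k+1})\le V^*$ for all $k<N$ and $\wseq\in\bbW\cap\cW_k$.
\end{lemma}

\begin{proof}
Take a policy with worst-case peak at most $V^*+\epsilon$. Its response to $\wseq=0$ lies in $\zseq^0+\cE_0$. For $\wseq\in\bbW\cap\cW_k$, it applies the same $u_0,\dots,u_k$ against $\wseq$ and $-\wseq$, so half the difference of the two responses lies in $\cG\wseq+\cE_{k+1}$. Let $\epsilon\to0$.
\end{proof}

\subsection{Superposition Policy}

The simplest policy compensates for each disturbance separately.

\begin{proposition}[Superposition]
\label{prop:super}
There is an efficient regulator with ratio $1+\sqrt N$ for $\bbW_{si}$ and ratio $1+N$ for $\bbW_{st}$ and $\bbW_{bx}$.
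\end{proposition}

\begin{proof}
At stage $0$, schedule an $e\in\cE_0$ minimizing $\|\zseq^0+e\|_\infty$. After observing $w_k$, schedule an $e\in\cE_{k+1}$ minimizing $\|\cG_kw_k+e\|_\infty$. These problems are linear programs. By Lemma~\ref{lem:reflect} and homogeneity, $\|\zseq\|_\infty\le V^*(1+\sum_k|w_k|)$, with $|w_k|_\infty$ in place of $|w_k|$ for the box.
\end{proof}

\subsection{Scalar Multiplier Policy}

For the signal bound, the dependence on the horizon can be removed. As in \citep{mrIA}, we price the disturbance energy with a multiplier large enough to make the maximization concave. The quadratic cost is replaced by the usual soft maximum. Define
\begin{gather*}
\beta:=\bigl\lceil\sqrt{1+2\ln2r}\,\bigr\rceil\qquad\gamma:=\frac1{\beta+2}\qquad\eta:=\frac\beta\gamma\qquad\lambda:=\beta\gamma\\
f(\zseq):=\frac1\eta\ln\sum_{i=1}^r2\cosh(\eta\,\zseq(i))\qquad f_k(\zseq):=\min_{e\in\cE_k}f(\zseq+e)\\
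\Psi_k(\zseq):=\max_{\wseq\in\cW_k}\Bigl[f_{k+1}(\zseq+\cG\wseq)-\frac\lambda2\|\wseq\|^2\Bigr]
\end{gather*}

\begin{algorithm}[h]
\caption{Scalar multiplier policy for the constrained SiDAR}
\label{alg:policy}
\begin{algorithmic}[1]
\State Set the predicted output $\hat\zseq_0=\zseq^0$
\For{$k=0,\dots,N-1$}
\State Find $e_k\in\cE_k$ that minimizes $\Psi_k(\hat\zseq_k+e_k)$ to within $\gamma/N$
\State Schedule $e_k$ and apply the input planned for stage $k$
\State Observe $w_k$ and set $\hat\zseq_{k+1}=\hat\zseq_k+e_k+\cG_kw_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Scalar multiplier policy]
\label{prop:upper}
For $\bbW_{si}$, Algorithm~\ref{alg:policy} can be implemented as an efficient regulator with ratio $\beta+2\le4+\sqrt{2\ln2r}$ on all problems \eqref{eq:dar}.
\end{proposition}

\noindent\textbf{Proof sketch.} If $V^*\le\gamma$, Lemma~\ref{lem:reflect} bounds the curvature of $f_{k+1}(\zseq+\cG\wseq)$ in $\wseq$ by $\eta\gamma^2=\lambda$. The minimization over the current input then commutes with the maximization over the remaining disturbances. This gives a dissipation inequality, which we sum over the horizon. Section~\ref{app:proofs} has the details.

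\section{Limits of Efficient Regulators}
\label{sec:lower}

\subsection{Scalar Example}

Consider a binary tree of depth $T$. At stage $t$, each node $v$ of depth $t$ receives a load $F_vw_v$, where $|w_v|\le1$. Before the next loads arrive, the controller splits this load between the two edges below $v$. The total load along each path from the root to a leaf is constrained. Suppose $F_v=1$ on one such path and $F_v=0$ elsewhere.

A controller that knows the path puts each load on the edge that leaves the path. No leaf lies below two of these edges, so the peak is at most $1$. A controller that learns $F_v$ only when the load arrives can be made to incur $T/2$, because the path may always continue along the more heavily loaded edge. Under the signal bound the loads are $1/\sqrt T$, and this controller incurs $\sqrt T/2$.

A regulator in the sense of Definition~\ref{def:ratio} can read the $F_v$ from the plant. We therefore replace them by matrices for which it is hard to tell whether any admissible disturbance produces a large load.

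\subsection{Tree Plants}

Fix integers $d\ge1$ and $T\ge2$. Let $\bbB\subset\bbR^d$ be the Euclidean unit ball for $\bbW_{si}$ and $\bbW_{st}$, and the cube $[-1,1]^d$ for $\bbW_{bx}$. For $F\in\bbR^{d\times d}$ define
\[
|F|_\bbB:=\max_{w\in\bbB}|Fw|_4
\]

\begin{definition}[Active and dormant matrices]
A $d\times d$ matrix whose entries are integer multiples of $1/(Td^2)$ is active if $1\le|F|_\bbB\le4$ and dormant if $|F|_\bbB\le1/T$.
\end{definition}

The entries of such matrices are at most $4$ in magnitude, so they are encoded by $O(d^2\log(Td))$ bits.

The first lemma provides a bank of actuators whose peak effort measures the four-norm of a load. Its second item says that a large load forces a large averaged effort, and not just a large peak.

\begin{lemma}[Actuator matrix]
\label{lem:actuator}
There is an absolute integer constant $\kappa$ such that, for every $d$, there are $p\le\kappa d^4$ and a rational $d\times p$ matrix $U$, with entries of $O(\log2d)$ bits, for which
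\begin{enumerate}
\item every $y\in\bbR^d$ equals $U\zeta$ for some $\zeta$ with $|\zeta|_\infty\le\kappa|y|_4$
\item every $\zeta\in\bbR^p$ satisfies $|U\zeta|_4\le\langle\zeta\rangle_5$
\end{enumerate}
\end{lemma}

Adding the peak efforts of $T$ banks exactly would take $p^T$ constraints. The second lemma shows that $p\,2^{O(T)}$ constraints suffice to detect large averaged efforts. This saving makes the final bound tight.

\begin{lemma}[Few constraints suffice]
\label{lem:hitting}
There is a set $\cH\subseteq[p]^T$ with at most $p(1+T4^T)$ elements and the following property. If $\zeta_1,\dots,\zeta_T\in\bbR^p$, and $\langle\zeta_t\rangle_5\ge\epsilon>0$ for at least $T/4$ values of $t$, then
\[
\max_{h\in\cH}\sum_{t=1}^T|\zeta_t(h_t)|\ge\frac{\epsilon T}{20}
\]
\end{lemma}

Both lemmas are proved in Section~\ref{app:proofs}. We fix one choice of $U$ and $\cH$ for each $(d,T)$ and now define the plant.

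The nodes are the binary strings $v$ of length $t\in\{0,\dots,T-1\}$. A node of length $t$ has a matrix $F_v$, a disturbance $w_v\in\bbR^d$ acting at stage $t$, and inputs $\xi_v,\omega_v\in\bbR^p$ acting at stage $t+1$. The efforts on the two edges below $v$ are
\[
\zeta_{v0}:=\xi_v\qquad\zeta_{v1}:=U^\dagger F_vw_v+(I-U^\dagger U)\omega_v-\xi_v
\]
The matrix $U$ has full row rank by item 1 of Lemma~\ref{lem:actuator}. Choosing the inputs is therefore the same as choosing any pair of efforts with
\begin{equation}
U\zeta_{v0}+U\zeta_{v1}=F_vw_v
\label{eq:split}
\end{equation}
For each leaf $b\in\{0,1\}^T$, each $h\in\cH$, and each $s\in\{-1,1\}^T$, define an output
\[
y(b,h,s):=\sum_{t=1}^Ts_t\,\zeta_{b_1\cdots b_t}(h_t)
\]
Maximizing over the signs gives
\begin{equation}
|y|_\infty=\max_{b}\max_{h\in\cH}\sum_{t=1}^T|\zeta_{b_1\cdots b_t}(h_t)|
\label{eq:peak}
\end{equation}
The number of outputs $r=r(d,T)$ satisfies
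\begin{equation}
4^T\le r(d,T)\le\kappa d^4\,4^T(1+T4^T)
\label{eq:count}
\end{equation}

This game has a time invariant realization with $N=T+1$. Write $y=\sum_{j=0}^{T}(B^ju^j+G^jw^j)$, where the superscripts are labels and $u^j$ and $w^j$ collect the variables that act at stage $j$. Let $u:=(u^0,\dots,u^T)$, $w:=(w^0,\dots,w^T)$, and $x:=(x^1,\dots,x^N)$, with
\[
(x^1)^+=B^0u^0+G^0w^0\qquad(x^{j+1})^+=x^j+B^ju^j+G^jw^j\quad(1\le j\le T)
\]
Take $x_0=0$. The last block of $x_N$ depends only on block $j$ of the input and disturbance at each stage $j$, and it equals $y$. The only constraint is the terminal one
\begin{equation}
\zseq:=\frac{100}{aT}\,y\qquad
a:=\begin{cases}1/\lceil\sqrt T\,\rceil&\text{for }\bbW_{si}\\1&\text{for }\bbW_{st}\text{ and }\bbW_{bx}\end{cases}
\label{eq:scale}
\end{equation}
We call this a \emph{tree plant}. If every $F_v$ is active or dormant, its data have $(2^Td)^{O(1)}$ bits.

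Proposition~\ref{prop:reduction} needs no complexity assumption. It converts a good regulator for tree plants into a small circuit for the matrix norm.

\begin{proposition}[Reduction]
\label{prop:reduction}
Suppose an efficient regulator has ratio $aT/(500\kappa)$ on the tree plants with parameters $(d,T)$. Then some circuit of size $(2^Td)^{O(1)}$ accepts all active matrices and rejects all dormant matrices. The exponent depends only on the regulator.
\end{proposition}

\noindent\textbf{Proof sketch.} If no such circuit exists, there are distributions on active and on dormant matrices that the regulator cannot tell apart. Place independent active matrices along a random path and independent dormant matrices elsewhere. A policy that knows the path keeps $|y|_\infty\le5\kappa$. The disturbances seen so far do not help the regulator to predict the next turn, so it loads the wrong edge at a constant fraction of the stages. Lemma~\ref{lem:hitting} collects these errors in a single constraint. Section~\ref{app:proofs} gives the complete argument.

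\subsection{Approximation Threshold}

Theorem~\ref{th:main} is the main result. It is obtained by applying Proposition~\ref{prop:reduction} to matrices that encode 3-SAT formulas.

\begin{theorem}[Limits of efficient regulators]
\label{th:main}
There is an absolute constant $c>0$ such that, under Assumption~\ref{asst:sat}, the following hold.
\begin{enumerate}
\item For $\bbW_{si}$, no efficient regulator has ratio $c\sqrt{\ln r}$ on all problems with sufficiently large $r$.
\item For $\bbW_{st}$ and for $\bbW_{bx}$, no efficient regulator has ratio $c\ln r$ on all problems with sufficiently large $r$.
\item For each fixed $N\ge3$, no efficient regulator has ratio $c\sqrt N$ for $\bbW_{si}$, or ratio $cN$ for $\bbW_{st}$ or $\bbW_{bx}$, on all problems of horizon $N$.
\end{enumerate}
These statements remain true when restricted to $x_0=0$, nilpotent $A$, and box constraints on part of the terminal state. For $\bbW_{bx}$, item 2 needs only that 3-SAT has no circuits of quasipolynomial size, and item 3 needs only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
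\end{theorem}

\noindent\textbf{Proof sketch.} A formula with $\nu$ clauses can be encoded in a matrix with $\ln d=\sqrt\nu\,(\ln\nu)^{O(1)}$. Take $T=\lceil\nu^\theta\rceil$. Then $\ln r=O(T)$ by \eqref{eq:count}, and the circuit from Proposition~\ref{prop:reduction} has size $2^{O(\nu^\theta)}$. For item 3, keep $T=N-1$ fixed. The parameters are checked in Section~\ref{app:proofs}.

\medskip
Item 1 matches Proposition~\ref{prop:upper}, and item 3 matches Proposition~\ref{prop:super}, up to absolute constants.

\begin{remark}[Evaluation and control]
\label{rem:value}
Consider a single node with matrix $F$ and the efforts $(\zeta_0,\zeta_1)$ as outputs, so that $N=2$. By \eqref{eq:split} and Lemma~\ref{lem:actuator}, $|F|_\bbB/2\le V^*\le\kappa|F|_\bbB$. By Theorem~\ref{th:norm} and Assumption~\ref{asst:sat}, $V^*$ cannot be approximated within any constant in polynomial time. Superposition nevertheless has ratio $3$. Hardness of the value alone therefore cannot give Theorem~\ref{th:main}.
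\end{remark}

\begin{remark}[Offline computation]
The theorem counts design time. Unlimited offline computation on a given tree plant would find the active path, after which a good policy is cheap to run. We make no claim that good policies lack short descriptions.
\end{remark}

\section{Summary}
\label{sec:end}

The unconstrained SiDAR with quadratic cost is solved exactly by a tractable search over one multiplier \citep{mrIA}. With $r$ symmetric linear constraints, and under Assumption~\ref{asst:sat}, every deterministic polynomial time regulator gives up a factor of order $\log r$ of the disturbance budget on some plants. A policy with one multiplier gives up no more than that order on any plant. Under the same assumption, for a fixed horizon $N\ge3$, superposition has the best worst-case ratio among such regulators up to an absolute constant, for both the signal bound and the stage bound.

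The lower bounds concern plants whose dimension grows, and the constant $c$ has not been optimized. For the stage bound, we have not determined whether the order $\log r$ is attainable at all horizons.

\section{Appendix}
\label{sec:appendix}

We first record the two results from complexity theory on which the lower bound rests.

The first is the hardness of the matrix norm. The Euclidean case is due to Barak et al.\ \citep[Section 9]{barak}, who build on Harrow and Montanaro \citep{harrow}. The case of the cube is the tensor power reduction of Bhaskara and Vijayaraghavan \citep{bhaskara} for the $\infty\to4$ norm. We state both reductions as circuits, with the output rescaled and padded to a square matrix.

\begin{theorem}[Hardness of matrix norms]
\label{th:norm}
For all $\nu\ge3$ and $g\ge2$, there are a dimension $d$ and a circuit of size $d^{O(1)}$ that maps each 3-SAT formula with $\nu$ clauses to a rational $d\times d$ matrix $F$. If the formula is satisfiable then $|F|_\bbB\ge g$, and otherwise $|F|_\bbB\le1$. The dimension satisfies
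\begin{enumerate}
\item $\ln d\le\sqrt\nu\,(\ln\nu)^{O(1)}\ln g$ if $\bbB$ is the Euclidean ball
\item $\ln d=O(\ln\nu\,\ln g)$ if $\bbB$ is the cube
\end{enumerate}
\end{theorem}

The second passes from worst-case hardness to a pair of indistinguishable distributions. It is the standard minimax argument, credited to Nisan in \citep{impagliazzo}.

\begin{lemma}[Indistinguishable distributions]
\label{lem:pair}
Let $X_1,X_0\subseteq\{0,1\}^\ell$ be disjoint and nonempty, let $S\ge\ell$, and let $0<\delta\le1/2$. At least one of the following holds.
\begin{enumerate}
\item A circuit of size $(S/\delta)^{O(1)}$ accepts all of $X_1$ and rejects all of $X_0$.
\item There are distributions $\cP_1$ on $X_1$ and $\cP_0$ on $X_0$ such that $|\bbE_{\cP_1}\chi-\bbE_{\cP_0}\chi|\le\delta$ for every circuit $\chi$ of size at most $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the maximizer picks $\chi$, the minimizer picks $(x_1,x_0)\in X_1\times X_0$, and the payoff is $\chi(x_1)-\chi(x_0)$. If the value is at most $\delta$, the marginals of an optimal mixed strategy of the minimizer satisfy item 2, since the circuits are closed under negation.

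Otherwise there is a random circuit whose acceptance probability $P$ satisfies $\min_{X_1}P-\max_{X_0}P>\delta$. By Hoeffding's inequality and a union bound, some sample of $O(\ell/\delta^2)$ circuits has an average within $\delta/3$ of $P$ at all $2^\ell$ inputs. Comparing this average with a threshold gives item 1.
\end{proof}

\subsection{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose $V^*\le\gamma$. The function $f$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. Its second derivative in a direction $\Delta$ is $\eta$ times the variance of a random variable taking the values $\pm\Delta(i)$. Hence
\begin{gather}
\|\zseq\|_\infty\le f(\zseq)\le\|\zseq\|_\infty+\frac{\ln2r}\eta\label{eq:soft}\\
f(\zseq+\Delta)+f(\zseq-\Delta)\le2f(\zseq)+\eta\|\Delta\|_\infty^2\label{eq:smooth}
\end{gather}
The functions $f_k$ and $\Psi_k$ are also convex and $1$-Lipschitz.

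\textbf{Concavity.} Let $\mathbf v\in\cW_k$. By Lemma~\ref{lem:reflect}, there is $\Delta\in\cG\mathbf v+\cE_{k+1}$ with $\|\Delta\|_\infty\le\gamma\|\mathbf v\|$. Perturbing the minimizer that defines $f_{k+1}(\zseq)$ by $\pm\Delta$, and using $\eta\gamma^2=\lambda$, gives
\begin{gather}
f_{k+1}(\zseq+\cG\mathbf v)+f_{k+1}(\zseq-\cG\mathbf v)\le2f_{k+1}(\zseq)+\lambda\|\mathbf v\|^2\label{eq:concave}\\
f_j(\zseq+\cG\mathbf v)\le f_j(\zseq)+\gamma\|\mathbf v\|\qquad j\in\{k,k+1\}\label{eq:lip}
\end{gather}
The case $j=k$ follows in the same way because $\cE_{k+1}\subseteq\cE_k$. By \eqref{eq:concave}, the continuous function maximized in $\Psi_k$ is midpoint concave in $\wseq$, and hence concave. By \eqref{eq:lip}, its maximum is attained in the ball $\|\wseq\|\le2\gamma/\lambda$.

\textbf{Dissipation.} For $0\le k\le N$ define
\[
\Phi_k(\zseq):=\max_{\wseq\in\cW_k}\Bigl[f_k(\zseq+\cG\wseq)-\frac\lambda2\|\wseq\|^2\Bigr]
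\]
so that $\Phi_N=f$. Sion's minimax theorem \citep{sion}, applied on $\cE_k$ and the compact ball above, gives $\inf_{e\in\cE_k}\Psi_k(\zseq+e)\le\Phi_k(\zseq)$. Fixing component $k$ of the maximization in $\Psi_k$ at the realized value $w_k$, we obtain
\[
\Phi_{k+1}(\hat\zseq_{k+1})-\frac\lambda2|w_k|^2\le\Psi_k(\hat\zseq_k+e_k)\le\Phi_k(\hat\zseq_k)+\frac\gamma N
\]
By \eqref{eq:soft}, \eqref{eq:lip}, and Lemma~\ref{lem:reflect},
\[
\Phi_0(\zseq^0)\le\gamma+\frac{\ln2r}\eta+\frac{\gamma^2}{2\lambda}=\gamma+\gamma\,\frac{1+2\ln2r}{2\beta}\le\gamma+\frac{\gamma\beta}2
\]
The final prediction $\hat\zseq_N$ is the realized output. Summing over the stages therefore gives
\[
\|\zseq\|_\infty\le f(\hat\zseq_N)\le\gamma+\frac{\gamma\beta}2+\frac\lambda2+\gamma=\gamma(\beta+2)=1
\]

\textbf{Running time.} Each stage nests three convex problems: the minimization in $f_{k+1}$, the concave maximization in $\Psi_k$, and the minimization of $\Psi_k$. The function $\Psi_k$ is constant on cosets of $\cE_{k+1}$ and satisfies $\dist(\zseq,\cE_{k+1})\le\Psi_k(\zseq)\le\|\zseq\|_\infty+1$. Together with \eqref{eq:soft}, this shows that both minimizations at a point $\zseq$ have a solution with $\|e\|_\infty\le2\|\zseq\|_\infty+1$.

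Use a maximal independent set of the relevant columns of the $\cB_j$ as coordinates. Each minimization is then confined to a ball whose radius is $1+\|\zseq\|_\infty$ times a number of polynomial bit length. A convex function that can be evaluated to any accuracy in polynomial time can be approximately minimized over such a ball in polynomial time \citep[Section 4.3]{gls}. We apply this result at each of the three levels.

Since $\Psi_k$ is Lipschitz, the scheduled inputs can be rounded to a fixed polynomial number of binary places. Their integer parts gain only polynomially many bits per stage. On problems with $V^*>\gamma$ nothing is required, and the algorithm returns zero if it exceeds its time bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:actuator}]
We construct a $p\times d$ matrix $\Theta$ with
\begin{equation}
\frac1\kappa|x|_{4/3}\le\langle\Theta x\rangle_1\le\langle\Theta x\rangle_{5/4}\le|x|_{4/3}\qquad x\in\bbR^d
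\label{eq:embed}
\end{equation}
and set $U:=\Theta'/p$. The support function of $U[-1,1]^p$ is $\langle\Theta x\rangle_1$. By \eqref{eq:embed}, this set contains the four-norm ball of radius $1/\kappa$, which is item 1. H\"older's inequality gives $x'U\zeta\le\langle\Theta x\rangle_{5/4}\langle\zeta\rangle_5\le|x|_{4/3}\langle\zeta\rangle_5$, which is item 2.

\textbf{Truncated stable vectors.} Let $\phi\in\bbR^d$ have independent, identically distributed, symmetric $4/3$-stable entries, normalized by $\bbE|\phi(1)|=1$. For $|x|_{4/3}=1$, the variable $\phi'x$ has the law of $\phi(1)$. The number $\mu:=(\bbE|\phi(1)|^{5/4})^{4/5}\ge1$ is finite because $5/4<4/3$.

Let $\tau:=(2\mu)^5d$. Set $\tilde\phi:=\phi$ if $|\phi|_1\le\tau$, and $\tilde\phi:=0$ otherwise. By Markov's inequality, the second case has probability at most $(2\mu)^{-5}$. By H\"older's inequality, it contributes at most $1/2$ to $\bbE|\phi'x|$. For $|x|_{4/3}=1$ we thus have
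\[
\bbE|\tilde\phi'x|\ge\frac12\qquad\bbE|\tilde\phi'x|^{5/4}\le\mu^{5/4}\qquad|\tilde\phi'x|\le\tau
\]

\textbf{Sampling.} Let the rows of $\Theta_0$ be $p$ independent copies of $\tilde\phi'$. For a fixed $x$ with $|x|_{4/3}=1$, Hoeffding's inequality shows that
\[
\langle\Theta_0x\rangle_1\ge\frac14\qquad\langle\Theta_0x\rangle_{5/4}\le2\mu
\]
both hold except with probability $2\exp(-p/(8\tau^{5/2}))$. The unit sphere of $|\cdot|_{4/3}$ has a $1/(32\mu)$-net with at most $(96\mu)^d$ points. For some $p=O(d^{7/2})$, one realization of $\Theta_0$ therefore satisfies both inequalities on the whole net.

Let $M$ be the maximum of $\langle\Theta_0x\rangle_{5/4}$ on the sphere. Approximating by net points gives $M\le2\mu+M/(32\mu)$, so $M\le4\mu$. It also gives $\langle\Theta_0x\rangle_1\ge1/4-M/(32\mu)\ge1/8$ on the sphere.

Round the entries of $\Theta_0$ to multiples of $1/(16d)$. This changes each entry of $\Theta_0x$ by at most $1/16$, so the two bounds become $1/16$ and $5\mu$. Dividing the rounded matrix by $\lceil5\mu\rceil$ gives \eqref{eq:embed} for a sufficiently large absolute integer $\kappa$. The entries have $O(\log2d)$ bits because $\tau=O(d)$.
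\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hitting}]
A rectangle is a set $R_1\times\dots\times R_T\subseteq[p]^T$, and its density is its size divided by $p^T$. There are at most $2^{pT}$ rectangles. A sample of $pT4^T$ independent uniform points misses a given rectangle of density at least $4^{-T}$ with probability at most $e^{-pT}$. Some sample therefore meets all such rectangles. Let $\cH$ consist of this sample and the $p$ constant sequences.

By scaling, take $\epsilon=1$. We claim that if $\langle\zeta\rangle_5\ge1$, there is an integer $K\ge1$ for which the set $\{j\mid|\zeta(j)|\ge K/5\}$ has density at least $2^{-K}$ in $[p]$. If not, then for uniform $j$ the variable $Y:=\lfloor5|\zeta(j)|\rfloor+1$ satisfies $\Pr(Y\ge K+1)\le2^{-K}$ for all integers $K\ge0$. Comparison with a geometric variable gives the contradiction
\[
5^5\le\bbE Y^5\le\sum_{K\ge1}K^52^{-K}=1082
\]

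For each $t$ with $\langle\zeta_t\rangle_5\ge1$, let $K_t$ and $R_t$ be the integer and the set given by the claim. If some $K_t\ge T$, a constant sequence with value in $R_t$ gives a sum of at least $T/5$.

Otherwise, collect these $t$ one at a time into a set $I$ until $\sum_{t\in I}K_t\ge T/4$. This is possible because there are at least $T/4$ of them and each $K_t\ge1$. At that point $\sum_{t\in I}K_t\le2T$. The rectangle with factors $R_t$ for $t\in I$ and $[p]$ for $t\notin I$ thus has density at least $4^{-T}$, and it contains some $h\in\cH$. For this $h$ the sum is at least $\sum_{t\in I}K_t/5\ge T/20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
For a leaf $\sigma\in\{0,1\}^T$, write $v_t:=\sigma_1\cdots\sigma_t$, with $v_0$ the root. Call a tree plant \emph{marked by $\sigma$} if $F_{v_0},\dots,F_{v_{T-1}}$ are active and all other $F_v$ are dormant.

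\textbf{Marked plants have a good policy.} For $\wseq\in\bbW$, each $w_v$ is a subvector of one stage disturbance, so $w_v\in\bbB$. At each node, represent $F_vw_v$ as in item 1 of Lemma~\ref{lem:actuator}, put this effort on one edge, and put zero on the other. At $v_t$, use the edge that does not lead to $v_{t+1}$. At all other nodes, use edge $0$. This policy is causal.

A path from the root to a leaf leaves the marked path at most once, and the effort on that edge has peak at most $4\kappa$. Earlier edges carry no effort. Each later edge lies below a dormant node, and its effort has peak at most $\kappa/T$. By \eqref{eq:peak}, $|y|_\infty\le5\kappa$, and by \eqref{eq:scale}, $V^*\le500\kappa/(aT)$. The assumed ratio therefore implies that, on every marked plant, the regulator achieves
\begin{equation}
|y|_\infty\le\frac{aT}{100}\qquad\text{for all rational }\wseq\in\bbW
\label{eq:guarantee}
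\end{equation}

\textbf{The disturbance.} For each active $F$, take a maximizer of $|Fw|_4$ on $\bbB$ and round its entries toward zero to multiples of $1/(8d)$. Call the result $w(F)$. It lies in $\bbB$ and the rounding error lies in $\bbB/8$, so $|Fw(F)|_4\ge1/2$. On a marked plant, apply
\begin{equation}
w_{v_t}=a\,w(F_{v_t})\ \text{ at stage }t\qquad 0\le t<T
\label{eq:attack}
\end{equation}
with all other disturbance components zero. This sequence is rational and lies in $\bbW$, since $Ta^2\le1$ in the signal bound case.

At stage $t+1$ the regulator chooses $\zeta_{v_t0}$ and $\zeta_{v_t1}$. Call the edge with the larger $|U\zeta|_4$ \emph{heavy}, taking edge $0$ in a tie. By \eqref{eq:split} and item 2 of Lemma~\ref{lem:actuator}, the effort on the heavy edge satisfies
\begin{equation}
\langle\zeta\rangle_5\ge|U\zeta|_4\ge a/4
\label{eq:heavy}
\end{equation}
Let $Z_t:=1$ if the heavy edge leads to $v_{t+1}$, and $Z_t:=0$ otherwise. By causality, $Z_t$ involves \eqref{eq:attack} only at stages $0,\dots,t$. It is therefore defined whenever $F_{v_0},\dots,F_{v_t}$ are active, whether the remaining matrices are active or dormant.

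\textbf{Simulation by circuits.} Fix $t<j\le T-1$, the leaf $\sigma$, and all matrices other than $F_{v_j}$, with $F_{v_0},\dots,F_{v_t}$ active. Then $Z_t$ is a Boolean function of the encoding of $F_{v_j}$. To compute it, we assemble the plant, run the regulator at stage $t+1$, and compare the two rational numbers $|U\zeta|_4^4$.

The matrices $U$ and $U^\dagger$, the set $\cH$, the fixed $F_v$, and the vectors $w(F_{v_0}),\dots,w(F_{v_t})$ do not depend on $F_{v_j}$. They enter the computation as constants, so no maximizer has to be found. This function thus has a circuit of size at most $S=(2^Td)^{O(1)}$, where $S$ is the same for all choices of the fixed data and can be taken to exceed the encoding length.

Apply Lemma~\ref{lem:pair} to the active and dormant matrices, with this $S$ and $\delta:=1/(4T)$. Its first alternative is the conclusion of the proposition. We assume the second, with distributions $\cP_1$ and $\cP_0$, and derive a contradiction.

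\textbf{Hybrid experiments.} For $0\le j\le T-1$, define experiment $j$ as follows. Draw $\sigma$ uniformly. Given $\sigma$, draw $F_{v_0},\dots,F_{v_j}$ from $\cP_1$ and all other matrices from $\cP_0$, independently. Let $\bbE_j$ denote expectation in this experiment. The variable $Z_t$ is defined in experiment $j$ whenever $t\le j$.

In experiment $t$, the plant, the node $v_t$, and the disturbances through stage $t$ are jointly independent of $\sigma_{t+1}$. They determine the heavy edge below $v_t$, so $\bbE_tZ_t=1/2$.

For $j>t$, experiments $j-1$ and $j$ differ only in the law of $F_{v_j}$. Conditioning on $\sigma$ and on all other matrices, and using the circuit above, gives $|\bbE_jZ_t-\bbE_{j-1}Z_t|\le\delta$. Hence
\[
\bbE_{T-1}Z_t\ge\frac12-T\delta=\frac14\qquad0\le t<T
\]

\textbf{Contradiction.} Every plant in experiment $T-1$ is marked, and some outcome of this experiment has $\sum_tZ_t\ge T/4$. For that plant and the disturbance \eqref{eq:attack}, at least $T/4$ of the efforts $\zeta_{v_1},\dots,\zeta_{v_T}$ satisfy \eqref{eq:heavy}. Lemma~\ref{lem:hitting} with $\epsilon=a/4$, and \eqref{eq:peak} with $b=\sigma$, give $|y|_\infty\ge aT/80$. This contradicts \eqref{eq:guarantee}.
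\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{From separation to satisfiability.} Given $\nu$ and $T$, apply Theorem~\ref{th:norm} with $g=3T$ to obtain $d$ and $F$. For $i\ge0$, let $F^{(i)}$ be $2^{-i}F/(2T)$ with its entries rounded to the nearest multiples of $1/(Td^2)$. The norm $|\cdot|_\bbB$ is at most the sum of the absolute entries, so rounding changes it by at most $1/(2T)$.

If the formula is unsatisfiable, every $F^{(i)}$ is dormant. If it is satisfiable, then $|2^{-i}F/(2T)|_\bbB\in[3/2,3]$ for some $i\ge0$, and this $F^{(i)}$ is active. Here $i\le d^{O(1)}$, because $F$ has $d^{O(1)}$ bits.

Suppose the hypothesis of Proposition~\ref{prop:reduction} holds for $(d,T)$. Run its circuit on each $F^{(i)}$ in this range whose entries are at most $4$ in magnitude, and accept if any run accepts. This decides satisfiability with a circuit of size $(2^Td)^{O(1)}$.

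\textbf{Choice of the constant.} By \eqref{eq:count}, there is an absolute constant $c_1\ge2$ such that $\ln r(d,T)\le c_1T$ whenever $d\le2^T$. Also $N=T+1\le c_1T$. Set $c:=1/(1000\kappa c_1)$. For the signal bound $aT\ge\sqrt T/2$, and for the other two sets $aT=T$. Hence
\begin{equation}
c\sqrt{c_1T}\le\frac{aT}{500\kappa}\ \text{ for }\bbW_{si}\qquad
c\,c_1T\le\frac{aT}{500\kappa}\ \text{ for }\bbW_{st}\text{ and }\bbW_{bx}
\label{eq:constant}
\end{equation}

\textbf{Items 1 and 2.} Suppose such a regulator exists. For $\bbW_{si}$ and $\bbW_{st}$, take $T:=\lceil\nu^\theta\rceil$. Then $\ln d\le\sqrt\nu\,(\ln\nu)^{O(1)}$, and since $\theta>1/2$ we have $d\le2^T$ for large $\nu$. Moreover $r(d,T)\ge4^T\to\infty$. By \eqref{eq:constant}, the hypothesis of Proposition~\ref{prop:reduction} holds for all large $\nu$. We obtain circuits of size $2^{O(\nu^\theta)}$ for 3-SAT, contrary to Assumption~\ref{asst:sat}.

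For $\bbW_{bx}$, take $T:=\lceil(\ln\nu)^2\rceil$. Then $\ln d=O(\ln\nu\,\ln\ln\nu)$, so again $d\le2^T$ for large $\nu$. We obtain circuits of quasipolynomial size $2^{O((\ln\nu)^2)}$, which Assumption~\ref{asst:sat} also excludes.

\textbf{Item 3.} Fix $T:=N-1\ge2$. By \eqref{eq:constant}, a regulator with the stated ratio satisfies the hypothesis of Proposition~\ref{prop:reduction} for every $d$. We obtain circuits of size $d^{O(1)}$. For the Euclidean ball this is $2^{O(\nu^\theta)}$. For the cube it is polynomial in $\nu$, which gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Only tree plants were used. They have $x_0=0$, nilpotent $A$, and box constraints on the last block of the terminal state.
\end{proof}

\end{document}
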